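# On right-hand-side independent integrality gaps of conic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrality gap of a rational linear mixed-integer program is bounded independently of its right-hand side. We determine the conic mixed-integer programs that share this property. For pure integer programs with rational linear, second-order cone and semidefinite constraints, written in a reduced form, such a bound exists if and only if the constraints satisfy Hoffman's error bound uniformly in the right-hand side. Equivalently, every extreme ray of the cone of dual multipliers attains the Barvinok–Pataki dimension bound. In this case we give an explicit estimate. For arbitrary regular cones and mixed-integer variables, we show that a uniform gap bound is equivalent to a uniform rounding bound. This leads to a geometric characterization, which is decidable for semialgebraic cones. Finally, we show that a uniform bound on the distance between integer and continuous optimal solutions forces the feasible regions to be polyhedra with a common integral constraint matrix.

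## 1 Introduction

### 1.1 Integrality gaps and right-hand sides

We consider the *conic mixed-integer program* (MIP)
$$\vartheta_{MIP}(b):=\inf\{\alpha^Tx : x\in\mathcal S(b)\cap\mathbb M\},\qquad \mathcal S(b):=\{x\in\mathbb R^n: Ax-b\in\mathbf K\}.\tag{1}$$
Here $\mathbb M=\mathbb Z^{n_1}\times\mathbb R^{n_2}$ with $n_1\ge1$, the matrix $A$ is nonzero, and $\mathbf K$ is a regular (closed, convex, pointed and full-dimensional) cone. We call a nonempty set $\mathcal S(b)$ a *region*. Let $\vartheta(b)$ be the value of the continuous relaxation, in which $\mathbb M$ is replaced by $\mathbb R^n$. The *integrality gap* is $\mathbf{IG}(b)=\vartheta_{MIP}(b)-\vartheta(b)$, taken to be $0$ if both values are $-\infty$.

The linear case is governed by the theorem of Cook, Gerards, Schrijver and Tardos.

**Theorem 1** ([4], see also [17]). *Let $\mathbf K=\mathbb R^m_+$, and let $A$ be integral with all subdeterminants at most $\Delta$ in absolute value. If (1) is feasible, then every optimal solution of its relaxation is within $\ell_\infty$-distance $n\Delta$ of an optimal solution of (1). In particular, $\mathbf{IG}(b)\le n\Delta\|\alpha\|_1$.*

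This bound holds for every real $b$. In fixed dimension, the largest gap of a linear integer program over all right-hand sides can be computed in polynomial time [6, 11]. Theorem 1 also extends to separable convex objectives [9].

Much less is known for nonlinear constraints. Intersections of balls are treated in [14], and the related question of attainment under quadratic constraints is classified in [5]. The closest work is by Kocuk and Morán Ramírez [15]. They obtain a bound independent of $b$ when the recession cone is full-dimensional, and they ask for an analysis of gap and proximity in structured classes such as second-order cone programs. An earlier version of their paper [16] gives sufficient conditions for a single Lorentz cone, and shows that a bound independent of $b$ can fail to exist for several cones. One additional linear inequality is enough to cause this failure.

**Example 1.** For a positive integer $k$, the only integer point of $\{x\in\mathbb R^2:\|x\|_2\le k,\ x_2\ge k-\frac12\}$ is $(0,k)$. For $\alpha=e_1$, the gap is $\sqrt{k-1/4}$.

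We ask for exactly which pairs $(A,\mathbf K)$ the conclusions of Theorem 1 survive. From now on, norms and distances are Euclidean.

**Definition 1.** Let $b$ range over all real vectors with $\mathcal S(b)\cap\mathbb M\neq\emptyset$. The *gap constant* and the *rounding constant* of $(A,\mathbf K)$ are
$$\gamma=\sup_b\ \sup_{\|\alpha\|=1}\mathbf{IG}(b),\qquad \rho=\sup_b\ \sup_{x\in\mathcal S(b)}\operatorname{dist}(x,\mathcal S(b)\cap\mathbb M).$$

Clearly $\gamma\le\rho$. A bound on $\rho$ says more, since it controls the gap of every Lipschitz objective, convex or not.

### 1.2 Our results

- **General cones** (Section 2). We prove that $\gamma$ is finite if and only if $\rho$ is, and that $\rho\le 2n_1\gamma$ when the regions are bounded (Theorem 2). We then characterize finiteness through limits of regions (Theorem 3). For semialgebraic cones, finiteness is decidable and $\rho$ is computable (Corollary 1). For pure integer programs with injective $A$, the proximity statement of Theorem 1 holds only in the polyhedral case (Theorem 4).

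- **Second-order cone and semidefinite programs** (Section 3). Our main result, Theorem 5, classifies the pure integer programs of this type with $\gamma<\infty$. For a system in reduced form, $\gamma$ is finite exactly when Hoffman's error bound holds with a constant independent of $b$. This happens exactly when each extreme ray of $\mathbf K\cap\ker A^T$ satisfies a dimension equation, which is automatic for linear constraints. Under this condition, we bound $\gamma$ and $\rho$ explicitly for any choice of integer variables.

Several ingredients have classical origins. The proof of Theorem 2 adapts the Korkine–Zolotarev flag and nearest-plane rounding [1, 13], and that of Theorem 4 uses the idea of a test set [8]. Proposition 1 is a conic version of known formulas for the constant in Hoffman's bound [10]; see [19]. Hoffman constants have been used to estimate rounding errors in linear MIPs [21]. Error bounds for a fixed conic system are studied in [22, 24], and a Lipschitzian characterization of polyhedra is given in [23]. Our dimension equation is in the spirit of Janin's constant rank condition [12].

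### 1.3 Notation and basic facts

We write $B$ for the closed unit ball, $C_*$ for the dual of a cone $C$, and $\pi:\mathbb R^n\to\mathbb R^{n_1}$ for the projection onto the integer variables. A subspace is *rational* if integral vectors span it. **We assume throughout that $\ker A$ is rational**, as is the case when $A$ is rational or injective. All regions have the recession cone $R=\mathcal S(0)$.

Since $(\mathcal S(b)-w)/\epsilon=\mathcal S((b-Aw)/\epsilon)$, translates and dilates of regions are regions. Hence, for every region $\mathcal S$, all $x,w\in\mathcal S$ and all $\epsilon>0$,
$$\operatorname{dist}\big(x,\operatorname{conv}(\mathcal S\cap(w+\epsilon\mathbb M))\big)\le\gamma\epsilon,\tag{2}$$
$$\operatorname{dist}\big(x,\mathcal S\cap(w+\epsilon\mathbb M)\big)\le\rho\epsilon.\tag{3}$$
Inequality (2) follows from the definition of $\gamma$ by separation.

We write $C_k\to C$ if every point of $C$ is the limit of a sequence $x_k\in C_k$, and every cluster point of a sequence $x_k\in C_k$ lies in $C$. Every sequence of closed convex sets containing $0$ has a subsequence converging to a closed convex set [20, Chapter 4].

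## 2 The integrality gap of general conic MIPs

### 2.1 From the integrality gap to rounding

A point can be close to the mixed-integer hull and far from every feasible point. We show that this cannot happen at all scales and in all positions. Let $L_0=\pi(\operatorname{span}R)$.

**Lemma 1.** *If $\gamma<\infty$, then $L_0$ is rational, and for each region $\mathcal S$ the set $\pi(\mathcal S)$ lies within a bounded distance of $L_0$.*

*Proof.* Translate so that $0\in\mathcal S=\mathcal S(b)$, and choose $f$ with $f^Tu\ge\|u\|$ on $\mathbf K$. Let $w\in\mathcal S$ and $\epsilon\ge1$. By (2) with $x=0$, some $z\in\mathcal S\cap(w+\epsilon\mathbb M)$ satisfies $f^TAz\le\|A^Tf\|\gamma\epsilon+1$. Then $\|Az-b\|\le f^T(Az-b)=O(\epsilon)$. After adding a vector of $\epsilon(\mathbb Z^n\cap\ker A)$ to $z$, we have $\|z\|\le c\epsilon$, with $c$ independent of $w$ and $\epsilon$. Therefore
$$t\mathcal S\subseteq Q_t+\mathbb M\quad\text{for }0<t\le1,\qquad\text{where }Q_t=t\mathcal S\cap cB.\tag{4}$$
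As $t\downarrow0$, the compact sets $Q_t$ decrease to $R\cap cB$.

Since $R\subseteq t\mathcal S$ for all $t$, (4) shows that each point of $R$ is within distance $c$ of $\mathbb M\cap\operatorname{span}R$. So the cone $\pi(R)$ is within distance $c$ of $\operatorname{span}(L_0\cap\mathbb Z^{n_1})$, and is therefore contained in it. Thus $L_0$ is rational.

It follows that the distinct translates of $L_0$ forming $L_0+\mathbb Z^{n_1}$ are at distance at least $3\eta$ from each other, for some $\eta>0$. For small $t$, the set $\pi(Q_t)$ is within $\eta$ of $L_0$, so $\pi(t\mathcal S)$ is within $\eta$ of $L_0+\mathbb Z^{n_1}$ by (4). As $\pi(t\mathcal S)$ is connected and contains $0$, it is within $\eta$ of $L_0$. ∎

When $L_0$ is rational, let $\rho_0$ be the least nonnegative number with $L_0\subseteq\pi(R\cap\rho_0B)+\mathbb Z^{n_1}$. It is finite because $\pi(R)$ has nonempty interior in $L_0$. It is zero if the regions are bounded.

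**Theorem 2.** *If $\gamma<\infty$, then $\rho\le 2n_1\gamma+\rho_0$.*

*Proof.* Fix a region $\mathcal S$, points $z^0\in\mathcal S\cap\mathbb M$ and $x\in\mathcal S$, and $\eta>0$. For a subspace $L\subseteq\mathbb R^{n_1}$ and $w\in\mathcal S$, define the slice
$$\mathcal S_L(w)=\{u\in\mathcal S:\pi(u-w)\in L\}.$$
Call a rational subspace $L\supseteq L_0$ *isolating* if
$$\mathcal S\cap(w+\epsilon\mathbb M)\subseteq\mathcal S_L(z^0)\quad\text{for all }w\in\mathcal S_L(z^0)\text{ and all }\epsilon\ge n_1.$$
The whole space is isolating. Let $L$ be an isolating subspace of least dimension, and put $P=\mathcal S_L(z^0)$. By (2) with $w=z^0$ and $\epsilon=n_1$, there is $x'\in P$ with $\|x-x'\|\le n_1\gamma$.

*Claim.* For every rational $L'$ with $L_0\subseteq L'\subsetneq L$, there are $\epsilon\ge n_1$ and points $u,w\in P$ within distance $(1+\eta)\gamma\epsilon$ of $x'$ such that
$$\pi(u-w)\in\epsilon v+L'\quad\text{for some }v\in(L\cap\mathbb Z^{n_1})\setminus L'.\tag{5}$$

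To prove the claim, let $E$ be the set of all $\epsilon>0$ for which (5) holds with some $u,w\in P$. Integral vectors outside $L'$ are bounded away from $L'$, so $E$ is bounded by Lemma 1.

Since $L'$ is not isolating, there are $w\in\mathcal S_{L'}(z^0)$, $\epsilon\ge n_1$ and $u\in\mathcal S\cap(w+\epsilon\mathbb M)$ with $u\notin\mathcal S_{L'}(z^0)$. Since $L$ is isolating, $u\in P$. Thus $E$ contains a number that is at least $n_1$.

Let $\epsilon^*=\sup E$, and take any $w\in P$ and $\epsilon'>\epsilon^*$. The set $\mathcal S\cap(w+\epsilon'\mathbb M)$ lies in $P$ because $L$ is isolating. It then lies in $\mathcal S_{L'}(w)$ because $\epsilon'\notin E$. By (2),
$$\operatorname{dist}(x',\mathcal S_{L'}(w))\le\gamma\epsilon^*\quad\text{for every }w\in P.$$
Choose $\epsilon\in E$ with $\epsilon\ge\max\{n_1,\epsilon^*/(1+\eta)\}$, and choose $u,w$ satisfying (5). Replace them by the points of $\mathcal S_{L'}(u)$ and $\mathcal S_{L'}(w)$ nearest to $x'$. This preserves (5) and proves the claim.

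Starting from $L_0$, apply the claim repeatedly. We obtain subspaces $L_i=L_{i-1}+\mathbb Rv_i$ and data $\epsilon_i,u_i,w_i$ for $i=1,\dots,d$, where $L_d=L$ and $0\le d\le n_1$. For $\lambda\in[0,1]^d$ and $r\in R\cap\rho_0B$, put
$$z=x'+\sum_{i=1}^d\frac1{\epsilon_i}\big(w_i+\lambda_i(u_i-w_i)-x'\big)+r.$$
Since $\sum_i1/\epsilon_i\le1$, we have $z\in\mathcal S$. Also $\|z-x'\|\le(1+\eta)n_1\gamma+\rho_0$.

The vector $\pi(z-z^0)$ lies in $L$, and the coefficient of $\lambda_i$ in it belongs to $v_i+L_{i-1}$. We can therefore choose $\lambda_d,\dots,\lambda_1$ in this order so that, once $\lambda_i$ is fixed, $\pi(z-z^0)\in\mathbb Z^{n_1}+L_{i-1}$. A suitable $r$ then gives $z\in\mathbb M$. Letting $\eta\downarrow0$ completes the proof. ∎

### 2.2 Conic MIPs with a finite gap constant

**Definition 2.** A closed convex set $C\ni0$ is *$D$-roundable* if $\operatorname{dist}(x,C\cap\epsilon\mathbb M)\le D\epsilon$ for all $x\in C$ and $\epsilon>0$.

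**Lemma 2.** *Let the sets $C_k$ be $D$-roundable for some $D<\infty$. Suppose that $C_k\to C$, and put $L=\pi(\operatorname{span}C)$. Then*

*(a) $L$ is rational, and*

*(b) $C_k\cap\pi^{-1}(L)\to C$.*

*Proof.* Fix $x\in C$ and $\epsilon>0$. There are $z_k\in C_k\cap\epsilon\mathbb M$ with $\limsup\|z_k-x\|\le D\epsilon$. The cluster points of this bounded sequence lie in $C$, and $\pi(z_k)$ takes finitely many values. Hence $\pi(z_k)\in L\cap\epsilon\mathbb Z^{n_1}$ for all large $k$. As $\epsilon$ is arbitrary, $\pi(x)\in\operatorname{span}(L\cap\mathbb Z^{n_1})$ and $\operatorname{dist}(x,C_k\cap\pi^{-1}(L))\to0$. ∎

**Theorem 3.** *The constant $\gamma$ is finite if and only if (a) and (b) hold for every convergent sequence of regions containing the origin.*

*Proof.* Necessity follows from Theorem 2, inequality (3) and Lemma 2.

For sufficiency, suppose that $\rho=\infty$. Take a sequence of relaxed points whose distances to the nearest feasible point tend to infinity. Move that nearest point to the origin and rescale. This gives regions $C_k\ni0$, unit vectors $x_k\in C_k$ and $\epsilon_k\to0$ such that
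$$\operatorname{dist}(x_k,C_k\cap\epsilon_k\mathbb M)=1.\tag{6}$$
Pass to a subsequence with $C_k\to C$ and $x_k\to x$. Choose points of $C\cap(x+\frac12B)$ whose projections are the vertices of a full-dimensional simplex in $L$. By (b), they are limits of points of $C_k\cap\pi^{-1}(L)$.

For large $k$, the convex hull of these approximating points is within distance $\frac34$ of $x_k$, and its projection contains a ball of $L$ of fixed radius. By (a), this ball meets $\epsilon_k\mathbb Z^{n_1}$ for large $k$. This contradicts (6). ∎

**Corollary 1.** *There is an algorithm that, given a rational matrix $A$ and a semialgebraic regular cone $\mathbf K$ described with rational coefficients, decides whether $\gamma<\infty$. If so, $\rho$ is an algebraic number and can be computed.*

*Proof.* For $c=(c_0,\dots,c_{n_1})\in(\mathbb R^n)^{n_1+1}$, let $L(c)$ be the span of the vectors $\pi(c_i)$. Let $\Phi(b,c,\eta)$ be the first-order formula stating that

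- $0\in\mathcal S(b)$,
- each $c_i$ is within $\eta$ of $\mathcal S(b)$, and
- $\pi(\mathcal S(b)\cap B)$ is within $\eta$ of $L(c)$.

By passing to convergent subsequences, we see that the subspaces $L$ arising in Theorem 3 are exactly the $L(c)$ for which $\forall\eta>0\ \exists b\ \Phi(b,c,\eta)$. Their orthogonal projection matrices form a semialgebraic set. A countable semialgebraic set is finite, so (a) always holds if and only if this set is finite and consists of rational matrices.

Likewise, (b) fails for some sequence if and only if
$$\exists c\ \exists\theta>0\ \forall\eta>0\ \exists b:\quad\Phi(b,c,\eta)\ \text{ and }\ \operatorname{dist}\big(c_0,\mathcal S(b)\cap\pi^{-1}(L(c))\big)\ge\theta.$$
Both conditions are decidable by real quantifier elimination and computation with algebraic numbers [3].

Finally, $\rho\le D$ if and only if, for every region $\mathcal S\ni0$, each $x\in\mathcal S\cap(D+1)B$ is within $D$ of some $z\in\mathcal S\cap\mathbb M$. To see sufficiency, move from a feasible point to an arbitrary relaxed point in steps of length at most $1$, rounding and recentering after each step. For $D$ at most a fixed integer, only finitely many values of $\pi(z)$ are relevant, so this condition is first-order in $D$. We test $D=1,2,\dots$ until it holds, and then compute the least admissible real $D$. ∎

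### 2.3 Proximity of optimal solutions

Section 3 gives many nonlinear systems with $\gamma<\infty$. The first assertion of Theorem 1 is more rigid.

**Theorem 4.** *Let $n_2=0$ and let $A$ be injective. The following are equivalent.*

*(i) There is $D<\infty$ such that, for all $b$ and $\alpha$ for which (1) and its relaxation both have optimal solutions, some pair of these solutions is at distance at most $D$.*

*(ii) There is an integral matrix $U$ such that every region has the form $\{x:Ux\ge h\}$.*

*Proof.* Theorem 1 shows that (ii) implies (i). Assume (i) with $D\ge1$. The hyperplanes $g^\perp$ with $g\in\mathbb Z^n$ and $0<\|g\|\le3D$ cut $\mathbb R^n$ into finitely many open chambers. The cone $R$ is pointed, so $R_*$ has nonempty interior. Let $\Sigma$ be a chamber meeting $\operatorname{int}R_*$, and let $\mathcal S$ be a region.

Every $\alpha\in\operatorname{int}R_*$ has compact sublevel sets on $\mathcal S$. Almost every such $\alpha$ has a unique minimizer on $\mathcal S$, since a support function is differentiable almost everywhere in the interior of its domain. Fix such an $\alpha$ in $\Sigma$, with minimizer $x_\Sigma$.

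Let $w\in\mathcal S\setminus\{x_\Sigma\}$ and $\epsilon=\|w-x_\Sigma\|/(2D)$. Applying (i) to $(\mathcal S-w)/\epsilon$ gives $g\in\mathbb Z^n$ such that
$$w'=w+\epsilon g\in\mathcal S,\qquad\alpha^Tg\le0,\qquad\|w'-x_\Sigma\|\le\tfrac12\|w-x_\Sigma\|.$$
Then $0<\|g\|\le3D$, so $\beta^Tw'\le\beta^Tw$ for every $\beta\in\operatorname{cl}\Sigma$. Iterating gives $\beta^Tx_\Sigma\le\beta^Tw$. Thus $x_\Sigma$ minimizes every $\beta\in\operatorname{cl}\Sigma$ over $\mathcal S$.

The closures of the chambers meeting $\operatorname{int}R_*$ cover $R_*$, which contains every linear function bounded below on $\mathcal S$. We may therefore take the rows of $U$ to be integral generators of these closed chambers. ∎

## 3 Second-order cone and semidefinite programs

### 3.1 The classification

In this section, $\mathbf K=\mathbf K_1\times\dots\times\mathbf K_q$. Each block is $\mathbb R_+$, a Lorentz cone $\mathbf L^m\subseteq\mathbb R^m$ with $m\ge3$, or a positive semidefinite cone $\mathbf S^m_+$ with $m\ge2$ and the trace inner product. Thus $\mathbf K$ is self-dual. We write $A=(A_1,\dots,A_q)$, denote the adjoint by $A^T$, and **assume that each $\ker A_j$ is rational**. For a set $J$ of blocks, $A_J=(A_j)_{j\in J}$, with $\ker A_\emptyset=\mathbb R^n$.

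We recall some standard facts [7].

- An *atom* is a unit vector on an extreme ray of $\mathbf K$. Every vector has a spectral decomposition $u=\sum_i\lambda_iv_i$ into orthonormal atoms whose sum is a fixed vector $\mathbf 1\in\operatorname{int}\mathbf K$. The blocks of $\mathbf 1$ are $1$, $(\sqrt2,0,\dots,0)$ and the identity matrix, respectively. We have $u\in\mathbf K$ if and only if all $\lambda_i\ge0$.

- We put $\operatorname{tr}u=\langle\mathbf 1,u\rangle$ and $\nu(u)=\max\{0,-\min_i\lambda_i\}$. The *violation* $\nu(u)$ equals $\operatorname{dist}(u,\mathbf K)$ up to constant factors. For $u\in\mathbf K$, the *rank vector* $\operatorname{rk}u$ lists the number of positive eigenvalues in each block, and $\lambda^+(u)$ is the least positive eigenvalue.

- The smallest face of $\mathbf K$ containing $y$ is denoted by $F(y)$, and its rank vector is $\operatorname{rk}y$. Every face has the form $\mathbf K\cap e^\perp$ with $e\in\mathbf K$, and then has rank vector $\operatorname{rk}\mathbf 1-\operatorname{rk}e$. It has subfaces with every smaller rank vector.

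- Let $G$ be the group that rotates each Lorentz block about its axis and conjugates each semidefinite block by a rotation. It is compact and connected, fixes $\mathbf 1$, and acts transitively on the faces with a given rank vector. If $v$ is an atom, then the vectors $gv$, for $g$ in any neighborhood of the identity $I$, span the block containing $v$.

We also need the following inequality for $y,s\in\mathbf K$:
$$\operatorname{rk}y\not\le\operatorname{rk}(\mathbf K\cap s^\perp)\quad\Longrightarrow\quad\langle y,s\rangle\ge\lambda^+(y)\lambda^+(s).\tag{7}$$
Indeed, in some block $j$ the ranks of $y_j$ and $s_j$ add up to more than that of $\mathbf 1_j$. Let $e$ and $e'$ be the sums of their atoms with positive eigenvalues. Expanding $\langle\mathbf 1_j-e,\mathbf 1_j-e'\rangle\ge0$ gives $\langle e,e'\rangle\ge1$, which implies (7).

A *multiplier* is an element of $\mathbf K\cap\ker A^T$, and a *circuit* is a generator of an extreme ray of this cone. For a multiplier $y$, put
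$$J(y)=\{j:y_j\ne0\},\qquad T(y)=\{x:Ax\perp F(y)\}\supseteq\ker A_{J(y)}.$$
If $y$ is a circuit, then $\operatorname{span}F(y)\cap\ker A^T=\mathbb Ry$. Hence $T(y)$ has codimension $\dim F(y)-1$, and
$$\dim F(y)\le\operatorname{rank}A_{J(y)}+1.\tag{8}$$
This is the Barvinok–Pataki bound [2, 18]. A semidefinite block of rank $r$ contributes $r(r+1)/2$ to its left side. A Lorentz block contributes $0$, $1$ or $m$, according to whether $y_j$ is zero, a nonzero boundary point or an interior point.

**Definition 3.** A circuit $y$ is *tight* if (8) is an equality, that is, if $T(y)=\ker A_{J(y)}$. A face of $\mathbf K$ is *independent* if it contains no nonzero multiplier. We define
$$\Psi=\inf\{\|A^Tf\|:f\in\mathbf K,\ \operatorname{tr}f=1,\ F(f)\text{ independent}\},\qquad a=\max\{\|A^Tv\|:v\text{ an atom}\}.$$
Finally, $\mu$ is the largest covering radius of $\mathbb M\cap\ker A_{J(y)}$ in $\ker A_{J(y)}$, over all multipliers $y$.

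The parameter $\Psi$ plays the role of the wideness parameter of [15]. If $A$ is integral with subdeterminants at most $\Delta$ in absolute value, then Cramer's rule and nearest-plane rounding give $\mu\le n\Delta/2$.

The constants $\gamma$ and $\rho$ depend only on the family of regions, whereas tightness depends on its description. We therefore remove redundant coordinates.

**Definition 4.** The system is *reduced* if

- (R1) each block other than $\mathbb R_+$ has $\operatorname{rank}A_j\ge2$;
- (R2) in each semidefinite block, the matrices $A_jx$ have no common nonzero null vector;
- (R3) each block $\mathbf L^m$ has $m\le\operatorname{rank}A_j+1$.

**Remark 1.** Every system can be reduced without changing its regions or the rationality of the kernels. A block of rank zero is dropped. A block of rank one describes all compact intervals, or all half-lines of one orientation, for a single linear form, so it can be replaced by at most two linear inequalities. A common null space is removed by a generalized Schur complement.

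After a Lorentz transformation, a Lorentz constraint bounds $\|\omega(x)+c\|^2+\|c'\|^2$ by one of
$$\beta^2,\qquad\beta(\ell(x)+\beta'),\qquad(\ell(x)+\beta)^2,$$
with nonnegative factors. Here $\omega,\ell$ are linear and $c,c',\beta,\beta'$ come from the right-hand side. In the first two cases, $c'$ can be absorbed into the other data. In the third, it can be replaced by one coordinate. This gives (R3).

We can now state the main result.

**Theorem 5.** *Consider the following statements.*

*(i) $\gamma<\infty$.*

*(ii) $\rho<\infty$.*

*(iii) There is $H<\infty$ such that $\operatorname{dist}(x,\mathcal S(b))\le H\,\nu(Ax-b)$ for all $x$ and all $b$ with $\mathcal S(b)\ne\emptyset$.*

*(iv) Every circuit $y$ satisfies $\dim F(y)=\operatorname{rank}A_{J(y)}+1$.*

*If $n_2=0$ and the system is reduced, then all four statements are equivalent. For any $n_2$, and whether or not the system is reduced, (iii) and (iv) are equivalent. When they hold, the least constant in (iii) is $H=1/\Psi$, and*
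$$\gamma\le\rho\le\Big(1+\frac a\Psi\Big)^2\mu.\tag{9}$$

We prove the theorem through four propositions.

### 3.2 Error bounds and tight circuits

**Lemma 3.** *Let $F=\mathbf K\cap e^\perp$ with $e\in\mathbf K$. If $u\in F_*$ and $\delta>0$, then $u+\delta\mathbf 1+te\in\mathbf K$ for all large $t$.*

*Proof.* The compact sets $\{f\in\mathbf K:\operatorname{tr}f=1,\ \langle f,u+\delta\mathbf 1+te\rangle\le0\}$ decrease with $t$. A common point would lie in $F$ and satisfy $\langle f,u\rangle\le-\delta$, which is impossible. So the sets are eventually empty. ∎

**Proposition 1.** *Statement (iii) holds if and only if $\Psi>0$, and the least constant is $1/\Psi$. In this case, $\mathcal S(b)\ne\emptyset$ whenever $\langle y,b\rangle\le0$ for all circuits $y$.*

*Proof.* Let $\Psi>0$. Suppose that $\langle y,b\rangle\le0$ for all circuits, which is true in particular if $\mathcal S(b)\neq\emptyset$. Put $b_\delta=b-\delta\mathbf 1$ with $\delta>0$. Then $\langle y,b_\delta\rangle<0$ for all nonzero multipliers, so $\mathcal S(b_\delta)$ is strictly feasible by separation.

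Let $x_\delta$ be the point of $\mathcal S(b_\delta)$ nearest to $x$. The optimality conditions give $f\in\mathbf K$ with
$$x_\delta-x=A^Tf,\qquad\langle f,Ax_\delta-b_\delta\rangle=0.$$
Choose $f$ with $F(f)$ minimal. This face is independent, since otherwise subtracting a suitable multiplier in it would move $f$ to a smaller face. Therefore
$$\|x_\delta-x\|^2=-\langle f,Ax-b_\delta\rangle\le\nu(Ax-b)\operatorname{tr}f\le\nu(Ax-b)\frac{\|x_\delta-x\|}\Psi.$$
A cluster point of $x_\delta$ as $\delta\downarrow0$ lies in $\mathcal S(b)$ and is within $\nu(Ax-b)/\Psi$ of $x$.

Conversely, assume (iii), and let $F=\mathbf K\cap e^\perp$ be a nonzero independent face. By separation, there is $\bar x$ with $A\bar x-2\cdot\mathbf 1\in F_*$. By Lemma 3, $\bar x\in\mathcal S(b)$ for $b=\mathbf 1-te$ and large $t$. Since $\nu(-b)\le1$, there is $x\in\mathcal S(b)$ with $\|x\|\le H$. For $f\in F$ with $\operatorname{tr}f=1$, we get
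$$1=\langle f,b\rangle\le\langle f,Ax\rangle\le H\|A^Tf\|.$$
Hence $\Psi\ge1/H$. ∎

**Proposition 2.** *We have $\Psi>0$ if and only if every circuit is tight. In this case, if $y$ is a circuit, then every face $F$ with $\operatorname{rk}F\ge\operatorname{rk}y$ contains a multiplier $y'$ with $J(y')=J(y)$.*

*Proof.* Assume first that every circuit is tight. Let $\mathbf r$ be minimal among the rank vectors of nonzero multipliers, and let $J$ be its support. Any multiplier with rank vector $\mathbf r$ is a circuit, because it has the same smallest face as each circuit in a decomposition of it. Let $F$ be the smallest face of such a multiplier, and define
$$G'=\{g\in G:gF\text{ is not independent}\}.$$
This set is nonempty, and it is closed by compactness.

It is also open. If $g\in G'$, then minimality of $\mathbf r$ gives $gF=F(y')$ for a circuit $y'$. Since $y'\in\operatorname{ri}(gF)$, the cone $A^T(gF)$ is the subspace $T(y')^\perp$. By tightness, this subspace is $V=(\ker A_J)^\perp$. For every $g'\in G$, we have $A^T(g'F)\subseteq V$. A finite set that positively spans $V$ still does so after a small perturbation within $V$. Hence $A^T(g'F)=V$ for $g'$ near $g$, and the nonzero pointed cone $g'F$ contains a nonzero multiplier.

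Since $G$ is connected, $G'=G$. So every face with rank vector $\mathbf r$ contains a multiplier with rank vector $\mathbf r$.

Now let $y$ be any circuit, and choose a minimal $\mathbf r\le\operatorname{rk}y$. A subface of $F(y)$ with rank vector $\mathbf r$ contains a nonzero multiplier, which must be a multiple of $y$. Thus $\operatorname{rk}y=\mathbf r$, and the last assertion of the proposition follows. In particular, whether a face is independent depends only on its rank vector. The independent faces therefore form finitely many $G$-orbits. The infimum defining $\Psi$ is then taken over a compact set disjoint from $\ker A^T$, so $\Psi>0$.

Assume next that $\Psi>0$. Let $y$ be a circuit with $\operatorname{tr}y=1$, and put $F=F(y)$. For $g$ near $I$ we have $\|A^Tgy\|<\Psi$, so $gF$ contains a multiplier $gf_g$ with $\operatorname{tr}f_g=1$. Since $y$ is the only multiplier of trace one in $F$, we have $f_g\to y$ as $g\to I$.

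Let $x\in T(y)$ and $j\in J(y)$. We must show that $A_jx=0$. This is clear if $y_j\in\operatorname{int}\mathbf K_j$. Otherwise, let $g$ act on block $j$ only, and let $c(g)$ be the orthogonal projection of $g^{-1}Ax$ onto $\operatorname{span}F$. Then $c(g)$ is supported on block $j$, and
$$\langle f_g,c(g)\rangle=\langle gf_g,Ax\rangle=0.\tag{10}$$

In a Lorentz block, $y_j$ is a positive multiple of an atom $v$, and $c(g)=\langle gv,Ax\rangle v$. By (10), $\langle gv,Ax\rangle=0$ for all $g$ near $I$. Hence $A_jx=0$.

In a semidefinite block, suppose that $X=A_jx\ne0$. Let $U$ be the range of $y_j$, so that $XU\subseteq U^\perp$. Given a unit eigenvector $\xi\in U$ of $y_j$, with eigenvalue $\lambda>0$, and a unit vector $\zeta\perp U$, let $g_\theta$ be induced by the plane rotation that turns $\xi$ toward $\zeta$ through the angle $\theta$. There are two cases.

- If $XU\ne\{0\}$, choose $\xi$ with $X\xi\ne0$ and put $\zeta=X\xi/\|X\xi\|$. Then $c(g_\theta)=O(\theta)$ and $\langle y,c(g_\theta)\rangle=2\lambda\theta\|X\xi\|+O(\theta^2)$.
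- If $XU=\{0\}$, choose $\zeta$ with $\zeta^TX\zeta\ne0$. Then $c(g_\theta)=\sin^2\theta\,(\zeta^TX\zeta)\,\xi\xi^T$.

In both cases, $|\langle y,c(g_\theta)\rangle|\ge\kappa\|c(g_\theta)\|>0$ for a fixed $\kappa$ and all small $\theta>0$. This contradicts (10), because $f_{g_\theta}\to y$. ∎

### 3.3 An upper bound on the integrality gap

To round a point, we discard the small eigenvalues of the slack of a known feasible point. This confines the problem to a rational subspace, in which the remaining constraints leave enough room to round.

**Proposition 3.** *If $\Psi>0$, then (9) holds.*

*Proof.* Put $\chi=a/\Psi$. By Proposition 2, all circuits are tight. Writing a multiplier as a sum of circuits shows that $T(y)=\ker A_{J(y)}$ for every multiplier $y$.

We first show that every circuit $y$ satisfies
$$\operatorname{tr}y\le(1+\chi)\lambda^+(y).\tag{11}$$
Let $v$ be an atom in the spectral decomposition of $y$ with eigenvalue $\lambda=\lambda^+(y)$. The vector $y-\lambda v$ lies in a proper subface of $F(y)$, and this subface is independent. Hence $\Psi(\operatorname{tr}y-\lambda)\le\|A^T(y-\lambda v)\|\le a\lambda$, which is (11).

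Now let $x\in\mathcal S(b)$, where $\mathcal S(b)\cap\mathbb M\ne\emptyset$. Translating by a feasible point, we may assume that $s=-b\in\mathbf K$. Put
$$\sigma=a\mu,\qquad\tau=(1+\chi)\sigma.$$
Obtain $s'$ from $s$ by replacing every eigenvalue smaller than $\tau$ by zero, and let $F=\mathbf K\cap(s')^\perp$. Choose a multiplier $y^*\in F$, possibly zero, for which $J=J(y^*)$ is maximal. Then $J(y)\subseteq J$ for all multipliers $y\in F$. Define
$$s''=s'-\sigma\sum_{j\notin J}\mathbf 1_j.$$

We claim that $\langle y,s''\rangle\ge0$ for every circuit $y$. If $J(y)\subseteq J$, then $\langle y,s''\rangle=\langle y,s'\rangle\ge0$. Otherwise, Proposition 2 shows that $\operatorname{rk}y\not\le\operatorname{rk}F$. By (7) and (11), $\langle y,s'\rangle\ge\tau\lambda^+(y)\ge\sigma\operatorname{tr}y$, which proves the claim.

By Proposition 1, $\mathcal S(-s'')$ is nonempty. Since $\nu(Ax+s'')\le\tau+\sigma$, the same proposition gives $x'$ with
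$$Ax'+s''\in\mathbf K,\qquad\|x-x'\|\le\frac{\tau+\sigma}\Psi=(2\chi+\chi^2)\mu.$$
The vector $s''$ is orthogonal to $F(y^*)$. Thus $Ax'+s''$ is an element of $\mathbf K$ orthogonal to $y^*$, and hence to $F(y^*)$. It follows that $x'\in T(y^*)=\ker A_J$.

Choose $z\in\mathbb M\cap\ker A_J$ with $\|z-x'\|\le\mu$. For $j\in J$, we have $A_jz+s'_j=s'_j\in\mathbf K_j$. For $j\notin J$,
$$A_jz+s_j'=(A_jx'+s_j'')+\big(\sigma\mathbf 1_j+A_j(z-x')\big)\in\mathbf K_j,$$
because the eigenvalues of $A(z-x')$ are at most $a\mu=\sigma$ in absolute value. Since $s-s'\in\mathbf K$, we conclude that $z\in\mathcal S(b)$. Finally, $\|x-z\|\le(1+\chi)^2\mu$. ∎

### 3.4 Necessity of tight circuits

In this subsection, we assume that $n_2=0$, the system is reduced, and $\rho<\infty$.

**Lemma 4.** *For every face $F$ of $\mathbf K$ and every $s\in F_*$, the set $\mathcal P(F,s)=\{x:s+Ax\in F_*\}$ is $\rho$-roundable.*

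*Proof.* Write $F=\mathbf K\cap e^\perp$, and fix $x\in\mathcal P(F,s)$ and $\epsilon,\delta>0$. By Lemma 3, the region $\mathcal S(-s-\delta\mathbf 1-te)$ contains $0$ and $x$ for large $t$. By (3), it contains a point $z_\delta\in\epsilon\mathbb M$ within $\rho\epsilon$ of $x$. This point satisfies $s+\delta\mathbf 1+Az_\delta\in F_*$. Take a cluster point as $\delta\downarrow0$. ∎

**Lemma 5.** *Every atom $v$ of a Lorentz or semidefinite block satisfies $A^Tv\ne0$.*

*Proof.* We begin with an observation. Let $\omega\ne0$ be a linear map and let $\ell$ be a linear function. Suppose that all the sets
$$\{x:\|\omega(x)+c\|^2\le\beta(\ell(x)+\beta')\},\qquad\beta>0,\quad\|c\|^2\le\beta\beta',\tag{12}$$
are $\rho$-roundable. Then $\ker\omega$ is rational and $\ell$ vanishes on $\ker\omega$.

Indeed, for $(c,\beta,\beta')=(0,k^{-2},k)$ the sets converge to $\ker\omega$, which is rational by Lemma 2(a). If $\ell$ does not vanish on $\ker\omega$, choose $d$ with $\|\omega(d)\|=1$ and $\ell(d)=0$. For $(c,\beta,\beta')=(\omega(d)/k,k^{-2},1)$, the sets converge to $C=\{x:\omega(x)=0,\ \ell(x)\ge-1\}$, since they contain $C-d/k$ and their cluster points lie in $C$. However, $\ell\ge0$ on their intersections with $\operatorname{span}C=\ker\omega$. This contradicts Lemma 2(b).

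Now suppose that $A^Tv=0$ for an atom $v$ of block $j$.

If $\mathbf K_j=\mathbf L^m$, then (R3) shows that the range of $A_j$ is $v^\perp$. In suitable linear coordinates,
$$\mathbf K_j=\{(u_1,u_2,u'):u_1,u_2\ge0,\ \|u'\|^2\le u_1u_2\},\qquad A_jx=(0,\ell(x),\omega(x)),$$
and $(\ell,\omega)$ is surjective. Lemma 4, applied to the face $\mathbf K_j$, shows that the sets (12) are $\rho$-roundable. So $\ell$ vanishes on $\ker\omega$, contrary to surjectivity.

If $\mathbf K_j=\mathbf S^m_+$, write $v=\xi\xi^T$. For $\zeta\perp\xi$, put
$$\omega_\zeta(x)=\zeta^T(A_jx)\xi,\qquad\ell_\zeta(x)=\zeta^T(A_jx)\zeta.$$
Apply Lemma 4 to the face of matrices whose range lies in $\operatorname{span}\{\xi,\zeta\}$. The observation then applies to $(\omega_\zeta,\ell_\zeta)$ whenever $\omega_\zeta\ne0$.

The functions $\omega_\zeta$ form a vector space, which is nonzero by (R2). Its nonzero members have rational kernels. There are only countably many rational hyperplanes, so the space is one-dimensional. Let $N$ be the common kernel, which is a hyperplane. For $x\in N$, we have $(A_jx)\xi=0$, and $\zeta^T(A_jx)\zeta=0$ for a dense set of $\zeta\in\xi^\perp$. Thus $A_j$ vanishes on $N$, contrary to (R1). ∎

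**Proposition 4.** *Every circuit is tight.*

*Proof.* Let $y$ be a circuit, and put $F=F(y)$ and $T=T(y)$. For $j\in J(y)$, we show that $A_j$ vanishes on $T$. This is immediate for a linear block.

For another block, choose an atom $v\in F$ belonging to it, and put $s=\mathbf 1-v$. Then $\mathbf K\cap s^\perp=\mathbb R_+v$, and $\langle v,AA^Tv\rangle>0$ by Lemma 5. By compactness, a small positive multiple $x^0$ of $A^Tv$ satisfies $s+Ax^0\in\operatorname{int}\mathbf K$.

Suppose that $A_j$ does not vanish on $T$. Then there are $g_k\to I$ in $G$ such that $x\mapsto\langle g_kv,Ax\rangle$ is nonzero on $T$. Write this function on $T$ as $-\kappa_kd_k^Tx$, with $\kappa_k>0$ and a unit vector $d_k\in T$. Put $\delta_k=\|g_k-I\|^{1/2}>0$ and
$$C_k=\mathcal P(g_kF,\delta_kg_ks)=\{x:\delta_ks+g_k^{-1}Ax\in F_*\}.$$

We claim that $C_k\to T$. For $x\in T$ and large $k$,
$$\delta_ks+g_k^{-1}A(x+\delta_kx^0)=Ax+\delta_k(s+Ax^0)+O(\delta_k^2)\in F^\perp+\mathbf K\subseteq F_*,$$
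so $x+\delta_kx^0\in C_k$. Conversely, a cluster point $x$ of points in $C_k$ satisfies $Ax\in F_*$. Since $\langle y,Ax\rangle=0$ and $y\in\operatorname{ri}F$, it lies in $T$.

By Lemmas 4 and 2(b), $C_k\cap T\to T$. But every $x\in C_k\cap T$ satisfies
$$0\le\langle v,\delta_ks+g_k^{-1}Ax\rangle=-\kappa_kd_k^Tx.$$
Hence $\operatorname{dist}(d_k,C_k\cap T)\ge1$. A cluster point of $(d_k)$ then lies in $T$ but is not a limit of points of $C_k\cap T$, a contradiction. ∎

*Proof of Theorem 5.* Propositions 1 and 2 show that (iii) and (iv) are both equivalent to $\Psi>0$, and they identify the least $H$. Proposition 3 gives (9), and hence (ii). Statements (i) and (ii) are equivalent by Theorem 2. For reduced systems with $n_2=0$, (ii) implies (iv) by Proposition 4. ∎

### 3.5 Consequences and examples

For linear constraints, every circuit is tight. If $Ax\in\operatorname{int}\mathbf K$ for some $x$, there are no circuits. Theorem 5 thus gives a common explanation for the gap bound in Theorem 1 and for the bound of [15] under a strictly feasible recession direction. For a single matrix inequality, there is only one further case.

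**Corollary 2.** *Let $n_2=0$ and $\mathbf K=\mathbf S^m_+$, and let the system be reduced. Then $\gamma<\infty$ if and only if the range of $A$ contains a positive definite matrix or is the orthogonal complement of one.*

*Proof.* In the first case there are no circuits. In the second, the only circuit up to scaling is positive definite, and therefore tight.

Conversely, suppose that $\gamma<\infty$ and that the range contains no positive definite matrix. Then circuits exist. By Theorem 5, they all have the same rank $r$, where $\binom{r+1}2=\operatorname{rank}A+1\ge3$. So every nonzero multiplier has rank at least $r\ge2$.

Barvinok [2] proved that if $2\le r<m$, and an affine subspace of codimension $\binom{r+1}2$ meets $\mathbf S^m_+$ in a nonempty bounded set, then this set contains a matrix of rank less than $r$. Applied to $\{y:A^Ty=0,\ \operatorname{tr}y=1\}$, this shows that $r=m$. Hence the range of $A$ is a hyperplane with a positive definite normal. ∎

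**Example 2.** Let $n=n_1\ge2$ and let $Q$ be an invertible matrix. Consider a knapsack constraint under ellipsoidal uncertainty, together with variable bounds:
$$\|Qx-p\|\le c^Tx-d,\qquad l\le x\le u.$$
The right-hand side is $(p,d,l,u)$, and the system is reduced. A circuit whose Lorentz component is zero or interior is tight. Up to scaling, each remaining circuit has Lorentz component $(1,\bar y)$ with $\|\bar y\|=1$, and uses one bound for each nonzero coordinate of $c+Q^T\bar y$. Every unit vector $\bar y$ occurs. Such a circuit is tight exactly when all $n$ coordinates are nonzero. Therefore
$$\gamma<\infty\quad\Longleftrightarrow\quad|c_i|>\|Qe_i\|\ \text{ for }i=1,\dots,n.$$
These regions are bounded and in general not polyhedral, so neither Theorem 1 nor the recession cone bound of [15] applies.

**Example 3.** The system in Example 1 has a circuit with $\dim F(y)=2$ and $\operatorname{rank}A_{J(y)}=2$, which is not tight. However, if $x_2$ is made continuous, then $\rho\le1$. This is clear for regions of diameter less than $1$. Any other region can be shrunk toward a given relaxed point until its diameter is $1$. Every region contains a horizontal chord whose length is its diameter, so the shrunken set contains a point with integral $x_1$. Thus the hypothesis $n_2=0$ in Theorem 5 cannot be dropped.

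## 4 Concluding Remarks

The two conclusions of Theorem 1 behave differently for conic integer programs. Uniform proximity of optimal solutions is confined to polyhedral regions. The uniform gap bound extends to nonlinear systems, and among reduced second-order cone and semidefinite systems it extends exactly as far as Hoffman's bound does.

Our results concern all real right-hand sides and all linear objectives. Restricting the right-hand side to be integral can change the answer. In Example 1, if the center of the disc and the bound on $x_2$ are integral, then rounding each coordinate toward the center preserves feasibility, so the gap is bounded. We have not classified this case, nor the case of one fixed objective. It also remains to find a dimension count replacing the criterion of Theorem 3 when continuous variables are present, and to decide whether the square in (9) is necessary.
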